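# The Largest Safe Step Size for Gallager's Distributed Routing Algorithm with Coupled Convex Costs Has Order 1/(Mn⁴)

Claude

*Autonomous unpublished manuscript*

## Abstract

Many distributed algorithms for joint routing and resource allocation are built on Gallager's update, in which all nodes simultaneously shift traffic toward their cheapest links. Zhang, Kurose, Liu, Towsley and Zink proved that this update converges for smooth, increasing, convex costs that couple different links. Their step size is $\eta=1/(M|\mathcal V|^7)$, where $|\mathcal V|$ is the number of nodes and $M$ is the largest second derivative on the initial level set. We show that, for networks with one sink and $n$ other nodes, the worst-case convergence threshold on $\eta M$ has order $n^{-4}$. On acyclic networks the threshold is exactly
$$\frac{24}{n(n-1)(n^2+9n+32)}$$
for every $n\ge2$. The same value is exact on all networks under a simpler, known rule for preventing loops. Under the original rule on arbitrary networks, the threshold is within a factor of two of this value, and asymptotically lies between $12.8/n^4$ and $15.36/n^4$. When the cost is a sum of link costs or node costs, as in energy-constrained sensor networks, the threshold has order $n^{-3}$. Periodic orbits of finite cost show that neither exponent can be improved.

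## I. Introduction

A network that adapts its routes must decide how strongly to react to differences in marginal cost. If the reaction is weak, adaptation is slow. If it is strong, many nodes may move traffic onto the same path at once and exhaust a link's capacity or a node's energy. In Gallager's algorithm [2], this choice is made by a single step size $\eta$.

Zhang, Kurose, Liu, Towsley and Zink [1] applied the algorithm to joint sensing and routing in wireless sensor networks. Since a node's energy is shared by all of its links, their cost is not a sum of link costs. Their main result [1, Theorem 6.4] proves convergence for general convex costs with $\eta=1/(M|\mathcal V|^7)$. They point out that this step is smaller than Gallager's, and far smaller than the steps that work in their simulations.

In this paper, we ask how large a step can be guaranteed to work. We keep the setting of that theorem: one sink, simultaneous updates, and a smooth convex cost with positive marginal costs. Let $n=|\mathcal V|-1$ and
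$$C_n=\sum_{j=1}^{n-1}(n-j)(j+2)^2=\frac{n(n-1)(n^2+9n+32)}{12}. \tag{1}$$
We prove that the algorithm of [1], unchanged, converges whenever $\eta M<1/C_n$. In particular, $\eta=7/(M|\mathcal V|^4)$ always works. For every $\eta M>2/C_n$, we give an instance on which it fails. The value $2/C_n$ is the exact threshold on acyclic networks, and on all networks if one test is deleted from the rule that prevents loops. For large $n$, deleting the test strictly raises the threshold.

We then consider sums of link costs, as in [2], and sums of node costs, as in the sensor model of [1]. For both classes the threshold has order $n^{-3}$. Sharing energy among the links of a node therefore costs no power of $n$ in the step size.

The proofs in [1], [2] measure the first-order gain of a step using the new node traffic, and the second-order loss using the old node traffic. Comparing the two loses powers of $n$. We express both quantities through the smaller of the old and new traffic at each node. The remaining flow change is controlled by placing the nodes on a line, with those that gain traffic on one side of the sink and the others on the opposite side. This also identifies the extremal acyclic network.

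Section II discusses earlier work. Sections III and IV describe the model and the algorithm. Section V states the results, Section VI gives two extensions, and Section VII concludes. The main proofs are in the appendices.

## II. Related Work

Gallager [2] introduced the algorithm for sums of link costs and many destinations. His convergence proof takes $\eta=1/(M|\mathcal V|^6)$, and [1] adapts it to coupled costs. Later work has mostly obtained larger moves by changing the update. Bertsekas, Gafni and Gallager [3] scale it by estimated second derivatives. Xi and Yeh [4] scale it by upper bounds on the Hessian. In the related algorithm of [5], the scaling depends on degrees and hop counts, and the convergence theorem concerns one node updating at a time. Asynchronous gradient projection is studied in [6], and a related method for traffic assignment in [7]. Bagchi and Boyles [8] derive spectral step-size conditions for a different iteration, successive averaging for logit equilibrium.

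Our results differ from this work in three respects: a) they apply to the original simultaneous update; b) they allow arbitrary coupling between links; c) the sufficient conditions come with counterexamples that match them in order, and in the cases stated above match them exactly. We know of no earlier determination of the worst-case order of the step size for this algorithm.

We use several existing ideas. The loop-freedom argument in Lemma A.1 and the identity in Lemma A.2 are Gallager's [2]. The simpler blocking rule is of the kind used in [3], [5]. Node potentials are a standard tool for network flows, and the induction in Appendix B follows the usual analysis of shortest-path iterations.

## III. System Model and Problem Formulation

Table I collects the main notation.

TABLE I: NOTATION

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $\odot$ | sink | $n$ | number of other nodes |
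| $R_i$ | input at node $i$ | $t_i$ | total traffic at $i$ |
| $\phi_{ik}$ | routing fraction | $f_{ik}$ | link flow |
| $A$ | cost | $M$ | largest second derivative |
| $c_{ik}$ | marginal link cost | $\mu_i$ | marginal cost from $i$ to $\odot$ |
| $b(i)$ | best permitted neighbor | $\eta$ | step size |

The network is a directed graph $(\mathcal V,\mathcal L)$ without self-loops or parallel links. It has a sink $\odot$ and $n\ge2$ other nodes, with inputs $R_i\ge0$. The problem is as follows.

**Given:** the network, the inputs $R$, and a cost function $A$.
**Minimize:** $A(f)$.
**Constraints:** $f\ge0$, and $\sum_kf_{ik}-\sum_lf_{li}=R_i$ for $i\ne\odot$.

A routing $\phi$ gives each node $i\neq\odot$ a probability vector $(\phi_{ik})_k$ on its outgoing links. A link is *used* if $\phi_{ik}>0$, and $\phi$ is *loop-free* if the used links form no directed cycle. A loop-free routing determines a feasible flow through
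$$t_i=R_i+\sum_lt_l\phi_{li},\qquad f_{ik}=t_i\phi_{ik}.$$

*Definition:* An instance with initial routing $\phi^0$ and initial flow $f^0$ is *admissible* if the following hold.

1) $A$ is convex and twice continuously differentiable on a convex, relatively open subset of the nonnegative orthant, and is infinite elsewhere.
2) $\phi^0$ is loop-free, $A(f^0)\le A^0<\infty$, and $\mathcal F_0=\{f:A(f)\le A^0\}$ is compact.
3) All first partial derivatives of $A$ are positive on $\mathcal F_0$.

As in [1], we put
$$M=\max_{e,e'\in\mathcal L}\ \max_{f\in\mathcal F_0}\frac{\partial^2A(f)}{\partial f_e\,\partial f_{e'}},$$
and we assume $M>0$. These conditions cover the setting of [1, Theorem 6.4], which needs condition 3 for loop freedom. Our counterexamples have the additional properties required there: a bounded domain, on which the cost is increasing and tends to infinity at the outer boundary.

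A cost is *link-level* if it is a sum of convex $C^2$ functions of single link flows. It is *node-level* if it is a sum of convex $C^2$ functions, each depending only on the links incident to one node. Link-level costs are node-level.

In [1], the sensing problem is reduced to a routing problem with a node-level cost by adding dummy nodes. Our sufficient conditions apply to that problem, with $n$ counting the dummy nodes too. The convergence proof in [1] makes no use of the dummy-node structure, and our worst cases are likewise taken over networks that need not have it.

## IV. The Distributed Algorithm

At the current routing, let $c=\nabla A(f)$ and compute, starting from the sink,
$$\mu_\odot=0,\qquad \delta_{ik}=c_{ik}+\mu_k,\qquad \mu_i=\sum_k\phi_{ik}\delta_{ik}. \tag{2}$$
A used link $(l,k)$ is *improper* if $\mu_l\le\mu_k$. We consider two rules for tagging such links.

- The *original rule* [1], [2] tags an improper link if $f_{lk}\ge\eta(\delta_{lk}-\mu_l)$.
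- The *simple rule* tags every improper link.

A node is *blocked* if some path of used links starting there contains a tagged link. Node $i$ may not select a neighbor in
$$B_i=\{k:\phi_{ik}=0\text{ and }k\text{ is blocked}\}.$$
Among its other neighbors it selects $b(i)$ with the least $\delta_{ik}$, breaking ties arbitrarily.

Let $\mathcal D$ be the set of used links $(i,k)$ with $k\ne b(i)$. We call them *donor links*. For each of them, put
$$a_{ik}=\delta_{ik}-\delta_{ib(i)},\qquad \Delta_{ik}=\min\{\phi_{ik},\ \eta a_{ik}/t_i\}, \tag{3}$$
with $\Delta_{ik}=\phi_{ik}$ if $t_i=0$. One iteration moves the fraction $\Delta_{ik}$ from $(i,k)$ to $(i,b(i))$, for all donor links at once. With the original rule, this is the algorithm $\Gamma$ of [1].

We say that the algorithm *converges* if all iterates have finite cost and their costs tend to the minimum. It *converges monotonically* if, in addition, the iterates are loop-free and the cost never increases. We use the term *ordered case* when the network is acyclic or the simple rule is used.

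## V. The Largest Safe Step Size

### A. General Convex Costs

Let $C_0=C_1=0$ and
$$\hat C_n=2C_n-C_{\lfloor n/2\rfloor}-C_{\lceil n/2\rceil}=\left(\tfrac5{32}+o(1)\right)n^4 .$$

**Theorem 5.1:** On every admissible instance, under either rule, the algorithm converges monotonically if $0<\eta M<2/\hat C_n$. In the ordered case, $0<\eta M<2/C_n$ suffices.

*Proof:* See Appendices A and B. ■

**Theorem 5.2:** Let $\eta,M>0$.

(a) If $\eta M>2/C_n$, there is an admissible acyclic instance with these values of $n$ and $M$ on which the first iteration, under either rule, produces a flow of infinite cost.

(b) There is a sequence $\tilde C_n=(25/192+o(1))n^4$ such that, for all large $n$ and $\eta M>2/\tilde C_n$, the same failure occurs under the original rule on an admissible instance whose network has cycles.

*Proof:* See Appendices C and D. ■

The *threshold* of a class of admissible instances is the supremum of the numbers $\theta$ such that the algorithm converges on every instance of the class whenever $0<\eta M<\theta$.

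**Corollary 5.3:** For every $n\ge2$, the threshold is exactly $2/C_n$ on acyclic networks under either rule, and on arbitrary networks under the simple rule. Under the original rule on arbitrary networks, the threshold $\theta_n$ satisfies
$$\frac1{C_n}\le\theta_n\le\frac2{C_n},\qquad 12.8-o(1)\le n^4\theta_n\le15.36+o(1).$$

Since $2/C_n\sim24/n^4$, the simple rule has the strictly larger threshold for large $n$.

For comparison with [1], note that
$$12\left[(n+1)^4-7C_n\right]=5n^4-8n^3-89n^2+272n+12>0 .$$
This is checked directly for $2\le n\le5$, and follows from $5n^2>8n+89$ for $n\ge6$. Hence $\eta=7/(M|\mathcal V|^4)$ is always safe. A network of 30 sensors with their dummy nodes has $n=60$. There, [1] takes $1/(\eta M)\approx3.1\times10^{12}$, while Theorem 5.1 allows $1/(\eta M)=1.2\times10^6$ for the same algorithm.

### B. Link-Level and Node-Level Costs

Define
$$\Lambda_n=\max\Big\{\sum_{j=1}^{n-1}(n-j)(g_1+\dots+g_j)^2:\ \sum_{j=1}^{n-1}g_j^2=1\Big\}. \tag{4}$$
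Let $\nu=1$ for link-level costs and $\nu=2$ for node-level costs. Let $\kappa=1$ in the ordered case and $\kappa=2$ otherwise.

**Theorem 5.4:**

(a) On admissible instances with link-level or node-level costs, the algorithm converges monotonically if
$$0<\eta M<\frac{2}{(\sqrt{\kappa\nu\Lambda_n}+2n)^2}.$$

(b) If $\eta M>2/(\nu\Lambda_n)$, the first iteration increases the cost on some admissible acyclic instance of the corresponding class.

(c) $\Lambda_n\sim n^3/\lambda_*$, where $\lambda_*=\frac94j_*^2\approx7.837$ and $j_*$ is the first positive zero of the Bessel function $J_{-1/3}$.

*Proof:* See Appendices A and B for (a), and Appendix C for (b) and (c). ■

Thus, in the ordered case, the largest step that guarantees *monotone* convergence is asymptotic to $2\lambda_*/(Mn^3)$ for link-level costs and to $\lambda_*/(Mn^3)$ for node-level costs. In this sense, coupling at the nodes asymptotically halves the step.

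### C. Persistent Oscillation

The failures in Theorem 5.2 occur by overshooting a barrier. The next result shows that the same exponents are forced by trajectories that never leave the initial level set.

**Theorem 5.5:** Let $n\ge5$ and $r=\lfloor(n-1)/4\rfloor$. If $\eta M\ge2/r^4$, there is an admissible acyclic instance on which the iterates, under either rule, are periodic with constant, nonoptimal cost. If $\eta M\ge2/r^3$, the cost can be taken to be link-level.

*Proof:* See Appendix E. ■

Together with Theorem 5.4, this shows that the threshold is $\Theta(n^{-3})$ for link-level and node-level costs, under either rule.

## VI. Extensions and Variations

### A. Multiple Destinations

Suppose that $K$ commodities have their own sinks, inputs, routings and blocked sets. The cost depends on the total link flows, and all commodities update together. Then Theorems 5.1 and 5.4(a) hold with $\eta M$ replaced by $K\eta M$.

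To see this, apply Appendix A to the flow change $d_j$ of each commodity. For any positive semidefinite $H$,
$$\Big(\sum_jd_j\Big)^{T}H\Big(\sum_jd_j\Big)\le K\sum_jd_j^THd_j .$$
The descent argument of Appendix B therefore holds with $C$ replaced by $KC$ and with $D$ summed over the commodities. Its limit argument applies to each commodity separately.

For $n\ge10$ and $K\le n/2$, the resulting orders are sharp. Take the example of Appendix E with $n-K$ non-sink nodes and with $KM$ in place of $M$. Join its old sink, in both directions, to $K$ new sinks. Give every commodity the original inputs and routing, continued directly from the old sink to its own sink. Replace the quadratic $Q(f)$ by $KQ(f/K)$ on the old links, and complete the cost as in (C2) below, with $\pi_e=1$ on the new links. The largest second derivative is now $M$, and every commodity follows the original periodic orbit.

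In Gallager's setting of link-level costs and arbitrarily many destinations, the best step depending only on $M$ and $n$ thus has order $1/(Mn^4)$, in place of the order $1/(Mn^6)$ used in [2].

### B. Node-Dependent Steps

Suppose that there is one sink, the simple rule is used, and node $i$ has its own step $\eta_i>0$. Sort the steps as $\eta_{(1)}\le\dots\le\eta_{(n)}$, and put
$$Z=\sum_{w=1}^n\eta_{(w)}\sum_{j=1}^{w-1}(j+2)^2 .$$
Then the algorithm converges monotonically on every admissible instance if $MZ<2$, and can fail if $MZ>2$.

For the first claim, Lemma A.2 becomes $D\ge\sum x_{ik}^2/\eta_i$. Weighted Cauchy–Schwarz and the rearrangement inequality in Lemma A.5 give $\|d\|_1^2\le ZD$, and Appendix B applies. For the second, give node $i$ of Appendix C the step $\eta_{(i)}$. As the initial routing approaches the chain routing, the coefficient of $\alpha^2$ in the cost change tends to $Z(MZ/2-1)>0$.

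## VII. Conclusion

For smooth convex costs with positive marginal costs, we replaced the step $1/(M|\mathcal V|^7)$ of [1] by one of the optimal order $1/(Mn^4)$. We found the exact threshold on acyclic networks and under the simple blocking rule. For link-level and node-level costs, the optimal order is $1/(Mn^3)$. Two questions remain open.

- Under the original rule on arbitrary networks, the leading constant is located only between $12.8$ and $15.36$.
- For link-level and node-level costs, our sharp constants concern monotone convergence in the ordered case. Convergence without monotonicity might allow a step larger by a constant factor.

## Appendix A: One Iteration

We bound the effect of one iteration in six lemmas. Let $\phi$ be loop-free with flow $f\in\mathcal F_0$. A prime marks quantities after the iteration, $\|\cdot\|$ is the Euclidean norm, and $s_+=\max(s,0)$.

**Lemma A.1:** Let $E$ consist of the links $(i,b(i))$ and all used links except the untagged improper ones. Then $E$ is acyclic and contains every link used by $\phi'$.

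*Proof:* A used link is always permitted, so $\delta_{ib(i)}\le\mu_i$. Since $c>0$, this gives $\mu_{b(i)}<\mu_i$. An untagged improper link $(l,k)$ is therefore a donor, and
$$f_{lk}<\eta(\delta_{lk}-\mu_l)\le\eta a_{lk}.$$
Hence $\phi'_{lk}=0$, which proves the second claim.

A cycle in $E$ must contain a link along which $\mu$ does not decrease. That link is used and improper, hence tagged. Since $\phi$ is loop-free, the cycle also contains an unused link. Go backward from the tagged link to the nearest unused link, which has the form $(i,b(i))$. Then $b(i)$ is blocked, so $b(i)\in B_i$, a contradiction. ■

Put
$$d=f'-f,\qquad x_{ik}=\min(t_i,t_i')\,\Delta_{ik},\qquad D=\sum_{\mathcal D}t_i'\Delta_{ik}a_{ik}.$$
Both flows are feasible. Thus, for any numbers $U_i$,
$$\sum_{(i,k)\in\mathcal L}(U_i-U_k)\,d_{ik}=0. \tag{A1}$$

**Lemma A.2:** $c\cdot d=-D$ and $\|x\|^2\le\eta D$.

*Proof:* By (A1) and (2),
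$$c\cdot d=\sum_{i,k}(\delta_{ik}-\mu_i)d_{ik}=\sum_it_i'\sum_k(\phi'_{ik}-\phi_{ik})\delta_{ik}=-D .$$
By (3), $t_i\Delta_{ik}\le\eta a_{ik}$. Therefore $x_{ik}^2\le t_it_i'\Delta_{ik}^2\le\eta t_i'\Delta_{ik}a_{ik}$. ■

We now place the nodes on a line. Divide the non-sink nodes into
$$P=\{i:t_i'>t_i\},\qquad N=\{i:t_i'\le t_i\},$$
of sizes $p$ and $q$. Give the sink the label $\ell_\odot=0$, and label the other nodes as follows.

- List the nodes so that every link used by $\phi$ points to an earlier node. Label $N$ by $1,\dots,q$ in this order.
- List the nodes so that every link of $E$ points to an earlier node. Label $P$ by $-1,\dots,-p$ in this order.

In the ordered case, the union of $E$ with the used links is acyclic. (Under the simple rule this union is $E$ itself.) In that case we use the same list twice.

**Lemma A.3:** Let $\sigma\in\mathbb R^{\mathcal L}$, and let $U_i$ be a nondecreasing function of $\ell_i$. Suppose that $|\sigma_{ik}|\le|U_i-U_k|$ whenever $i\in N$ and $\ell_k<\ell_i$, and whenever $i\in P$ and $\ell_k>\ell_i$. Then
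$$\sigma\cdot d\le\sum_{\mathcal D}x_{ik}\left(U_k-U_{b(i)}+|\sigma_{ik}|+|\sigma_{ib(i)}|\right). \tag{A2}$$

*Proof:* Let $\mathbf e_{ik}$ be the unit vector of link $(i,k)$. Expanding $d_{ik}=t_i'\phi'_{ik}-t_i\phi_{ik}$ gives
$$d=\sum_{\mathcal D}x_{ik}(\mathbf e_{ib(i)}-\mathbf e_{ik})+\tilde d,\qquad 
\tilde d_{ik}=\begin{cases}(t_i'-t_i)\phi'_{ik},&i\in P,\\ (t_i'-t_i)\phi_{ik},&i\in N.\end{cases}$$
Put $\tilde\sigma_{ik}=\sigma_{ik}+U_i-U_k$. By (A1), $\sigma\cdot d=\tilde\sigma\cdot d$.

If $\tilde d_{ik}<0$, then $i\in N$ and $\ell_k<\ell_i$, so $\tilde\sigma_{ik}\ge0$. If $\tilde d_{ik}>0$, then $i\in P$ and $\ell_k>\ell_i$, so $\tilde\sigma_{ik}\le0$. Thus $\tilde\sigma\cdot\tilde d\le0$. Finally,
$$\tilde\sigma_{ib(i)}-\tilde\sigma_{ik}=U_k-U_{b(i)}+\sigma_{ib(i)}-\sigma_{ik},$$
which gives (A2). ■

**Lemma A.4:** Each non-sink node $i$ can be assigned an integer $w_i$ with the following property. The donor links $(i,k)$ with $\ell_k-\ell_{b(i)}>-2$ can be given distinct indices $j\in\{1,\dots,w_i-1\}$ such that $\ell_k-\ell_{b(i)}\le j$. In the ordered case, the $w_i$ can be taken to be $1,\dots,n$. In general, they can be taken to be $p+1,\dots,n$ together with $q+1,\dots,n$.

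*Proof:* It suffices to find a set $W_i$ of $w_i$ nodes, with consecutive labels, that contains both $k$ and $b(i)$ for each such link. Indeed, the $j$th smallest label in $W_i\setminus\{b(i)\}$ then exceeds $\ell_{b(i)}$ by at most $j$.

In the ordered case, let $W_i$ consist of the nodes before $i$ in the common list. The sink comes first, these nodes have consecutive labels, and they include $b(i)$ and the heads of all donor links of $i$.

In general, take $W_i=\{k:\ell_k<\ell_i\}$ for $i\in N$, and $W_i=\{k:\ell_k>\ell_i\}$ for $i\in P$. These sets have the stated sizes. Consider a donor link $(i,k)$. If $i\in N$ then $k\in W_i$, and if $i\in P$ then $b(i)\in W_i$. In either case, if the other of these two nodes lies outside $W_i$, then $\ell_k<\ell_i<\ell_{b(i)}$. This forces $\ell_k-\ell_{b(i)}\le-2$. ■

**Lemma A.5:** $\|d\|_1^2\le\hat C_n\|x\|^2$. In the ordered case, $\|d\|_1^2\le C_n\|x\|^2$.

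*Proof:* Apply Lemma A.3 with $\sigma_e=\operatorname{sign}d_e$ and $U=\ell$. Write $S_w=\sum_{j=1}^{w-1}(j+2)^2$. By Cauchy–Schwarz and Lemma A.4,
$$\|d\|_1^2\le\|x\|^2\sum_{\mathcal D}(\ell_k-\ell_{b(i)}+2)_+^2\le\|x\|^2\sum_iS_{w_i}.$$
Since $S_1+\dots+S_n=C_n$, the last sum is $C_n$ in the ordered case and $2C_n-C_p-C_q$ in general. The sequence $S_w$ increases and $p+q=n$, so $C_p+C_q\ge C_{\lfloor n/2\rfloor}+C_{\lceil n/2\rceil}$. ■

**Lemma A.6:** Let $H$ be the Hessian of $A$ at any point of $\mathcal F_0$. Then $d^THd\le MC\|x\|^2$, where we may take

- $C=\hat C_n$ always;
- $C=C_n$ in the ordered case;
- $C=(\sqrt{\kappa\nu\Lambda_n}+2n)^2$ for link-level and node-level costs.

*Proof:* The matrix $H$ is positive semidefinite with diagonal at most $M$, so all its entries have absolute value at most $M$. Hence $d^THd\le M\|d\|_1^2$, and Lemma A.5 gives the first two claims.

For the third, assume $h=d^THd>0$. We choose $\sigma$ with $|\sigma_e|\le1$ and $\sqrt{h/M}\le\sigma\cdot d$. We also choose $U$ satisfying the hypothesis of Lemma A.3, by specifying its $n$ gaps between consecutive labels. Their squares will sum to at most $\nu$.

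For a link-level cost, $H$ is diagonal, and we take $\sigma=d/\|d\|$. Let the gap next to node $i$, on the side of the sink, be $\max_k|\sigma_{ik}|$. Every link out of $i$ in the hypothesis of Lemma A.3 crosses this gap. The squared gaps sum to at most $1$.

For a node-level cost, write $H=\sum_vH^v$, where $H^v$ is positive semidefinite and supported on the links incident to $v$. Put
$$\sigma=\frac{Hd}{\sqrt{Mh}},\qquad s_v=\sqrt{d^TH^vd/h}.$$
Then $\sigma\cdot d=\sqrt{h/M}$ and $\sum_vs_v^2=1$. For $e=(i,k)$, we have $H^i_{ee}+H^k_{ee}\le M$, so two applications of Cauchy–Schwarz give
$$|\sigma_e|\le\frac{s_i\sqrt{H^i_{ee}}+s_k\sqrt{H^k_{ee}}}{\sqrt M}\le\sqrt{s_i^2+s_k^2}\le1 .$$
Let the gap between consecutive nodes $v,v'$ be $\sqrt{s_v^2+s_{v'}^2}$. If $i$ and $k$ are not consecutive, then $|U_i-U_k|\ge s_i+s_k$. Thus $|\sigma_{ik}|\le|U_i-U_k|$ for all links. The squared gaps sum to at most $2$.

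In both cases, let $G_j$ be the sum of the $j$ largest gaps. A donor link with index $j$ in Lemma A.4 has $U_k-U_{b(i)}\le G_j$. The other donor links have $U_k-U_{b(i)}\le0$. Each value of $w_i$ occurs at most $\kappa$ times, so (4) gives
$$\sum_{\mathcal D}(U_k-U_{b(i)})_+^2\le\kappa\sum_{j=1}^{n-1}(n-j)G_j^2\le\kappa\nu\Lambda_n .$$
Since $|\mathcal D|\le n^2$, (A2) yields $\sigma\cdot d\le(\sqrt{\kappa\nu\Lambda_n}+2n)\|x\|$. ■

## Appendix B: Convergence

*Proof of Theorems 5.1 and 5.4(a):* Let $C$ be the relevant constant of Lemma A.6, so that $\eta MC<2$.

*Step 1: descent.* We show that
$$A(f')\le A(f)-(1-\eta MC/2)D. \tag{B1}$$
If $D=0$, then $d=0$ by Lemmas A.2 and A.5. Suppose $D>0$, and let $\lambda$ be the largest number in $[0,1]$ with $f+\lambda d\in\mathcal F_0$. Since $c\cdot d<0$ and the domain is relatively open, $\lambda>0$. The set $\mathcal F_0$ is convex, so Taylor's theorem with Lemmas A.2 and A.6 gives
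$$A(f+\lambda d)\le A(f)-\lambda D+\tfrac12\lambda^2\eta MCD<A^0 .$$
If $\lambda<1$, continuity would contradict its maximality. Hence $\lambda=1$, which proves (B1). By induction and Lemma A.1, all iterates are loop-free and have flows in $\mathcal F_0$.

*Step 2: expensive links are emptied.* Index the iterations by $m$. Since $A$ is bounded below on $\mathcal F_0$, (B1) gives $D^m\to0$. Lemmas A.2 and A.5 then give $f^{m+1}-f^m\to0$, and so $t^{m+1}-t^m\to0$. The $a_{ik}$ are bounded because $\mathcal F_0$ is compact. Therefore
$$\sum_{\mathcal D}t_i\Delta_{ik}a_{ik}\to0 .$$
A donor link that remains used after the iteration contributes $\eta a_{ik}^2$ to this sum. Consequently, for each $\varepsilon>0$ and all large $m$, every donor link with $a_{ik}\ge\varepsilon$ has $\phi^{m+1}_{ik}=0$.

*Step 3: limit points are optimal.* Let $f^m\to\bar f$ along a subsequence, to which $m$ is restricted from now on. For each fixed $s\ge0$, we also have $f^{m+s}\to\bar f$. Put $\bar c=\nabla A(\bar f)>0$, and let $\rho_i$ be the shortest distance from $i$ to the sink under the lengths $\bar c$. Call a link *tight* if $\bar c_{ik}+\rho_k=\rho_i$. List the nodes as $i_0=\odot,i_1,\dots,i_n$ in nondecreasing order of $\rho$.

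We claim that, for each fixed $s\ge j$ and all large $m$, the nodes $i_1,\dots,i_j$ use only tight links at iteration $m+s$. This is trivial for $j=0$. Assume it for $j-1$, fix $s\ge j-1$, and consider iteration $m+s$.

Paths of used links from $i_0,\dots,i_{j-1}$ are tight and stay among these nodes. Hence $\mu_l\to\rho_l$ at these nodes. As $\rho$ strictly decreases along tight links, these paths contain no improper link for large $m$. None of these nodes is then blocked.

Node $i=i_j$ has a tight link to one of them, so $\limsup\delta_{ib(i)}\le\rho_i$. On the other hand, each $\mu_k$ is an average of path lengths from $k$ to the sink. For a link $(i,k)$ that is not tight, we therefore have
$$\liminf\delta_{ik}\ge\bar c_{ik}+\rho_k>\rho_i .$$
For large $m$, such a link is not selected. If it is used, Step 2 empties it. So $i$ uses only tight links at iteration $m+s+1$, which proves the claim.

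Taking $j=s=n$ shows that $\bar f$ is supported on tight links. For every feasible $f$,
$$\bar c\cdot\bar f=\sum_iR_i\rho_i\le\bar c\cdot f .$$
By convexity, $\bar f$ is optimal. Since $A(f^m)$ is nonincreasing, the whole sequence of costs tends to the minimum. ■

## Appendix C: Extremal Acyclic Networks

We first give two ways to make a cost admissible. For $u<v$, the function
$$\psi_{u,v}(s)=\frac{(s-u)_+^3}{v-s},\qquad s<v,$$
is convex, nondecreasing and $C^2$. It vanishes for $s\le u$ and tends to infinity at $v$.

**(C1)** Let $Q$ be convex and $C^2$, and suppose that one iteration computed with $Q$ gives $Q(f^1)>Q(f^0)$. Suppose also that $\{f\ge0:Q(f)\le Q(f^1)\}$ is bounded, with $\nabla Q>0$ on it. Then
$$A=Q+\psi_{Q(f^0),Q(f^1)}(Q),\qquad A^0=Q(f^0),$$
is admissible and agrees with $Q$ to second order on $\mathcal F_0$. The first iteration is unchanged, and $A(f^1)=\infty$.

**(C2)** On an acyclic network, number the nodes so that $\pi_{ik}=i-k\ge1$ on every link. For a convex quadratic $Q$, put $Q_T=Q+T\pi\cdot f$. The added term is constant on feasible flows, and changes $\delta_{ik}$ by an amount independent of $k$. If all links are used, the sets $B_i$ are empty, so the iteration is unchanged.

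Fix a feasible flow $\hat f$. Since $Q$ is bounded below by an affine function, the set $\{f\ge0:Q_T(f)\le Q_T(\hat f)\}$ lies in a box $[0,F]^{\mathcal L}$, with the same $F$ for all large $T$. Choose $T$ so large that also $\nabla Q_T>0$ on $[0,F+1]^{\mathcal L}$. Then
$$A=Q_T+\sum_e\psi_{F,F+1}(f_e)$$
is admissible whenever $Q_T(f^0)\le A^0\le Q_T(\hat f)$. It equals $Q_T$ on $[0,F]^{\mathcal L}$, and it is link-level or node-level if $Q$ is.

Now take nodes $0=\odot,1,\dots,n$, all links $(i,k)$ with $k<i$, and inputs $R_i=1$. Choose $y_{ik}>0$ for $1\le k<i$, and put $y_{i0}=0$. Let $\chi_{ik}$ be the unit flow on the path $i,k,k-1,\dots,0$, and put
$$z=\sum_{1\le k<i\le n}y_{ik}(\chi_{ik}-\mathbf e_{i0}).$$

**Lemma C.1:** Let $H$ be positive semidefinite with $\eta z^THz>2\|y\|^2$. Then there are a routing $\phi^0$ that uses every link and a quadratic $Q$ with Hessian $H$ such that $Q(f^1)>Q(f^0)$.

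*Proof:* For a routing $\phi^0$, let $\chi^0_{ik}$ be the unit flow that crosses $(i,k)$ and then follows $\phi^0$. Define $z^0$ as $z$, with $\chi^0$ in place of $\chi$. Choose all fractions positive, with every $\phi^0_{i,i-1}$ so close to $1$ that $\eta(z^0)^THz^0>2\|y\|^2$. For $\alpha>0$, put
$$c_{ik}=\alpha\Big(y_{ik}-\sum_l\phi^0_{il}y_{il}\Big),\qquad Q(f)=c\cdot f+\tfrac12(f-f^0)^TH(f-f^0).$$
At $f^0$ we have $\mu=0$, $b(i)=0$ and $a_{ik}=\alpha y_{ik}$. For small $\alpha$, it follows that $\Delta_{ik}=\eta\alpha y_{ik}/t_i$.

The flow is a polynomial in the fractions, with $\partial f/\partial\phi_{ik}=t_i\chi^0_{ik}$ at $\phi^0$. Hence $d=-\eta\alpha z^0+O(\alpha^2)$ and $t'=t+O(\alpha)$. The identity in Lemma A.2, which does not depend on the signs of $c$, now gives
$$Q(f^1)-Q(f^0)=\eta\alpha^2\left(\tfrac\eta2(z^0)^THz^0-\|y\|^2\right)+O(\alpha^3).$$
This is positive for small $\alpha$. ■

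*Proof of Theorem 5.2(a):* Let $\sigma=-1$ on the links $(i,0)$ with $i\ge2$, and $\sigma=1$ on all other links. Take $H=M\sigma\sigma^T$ and $y_{ik}=k+2$ for $k\ge1$. Since $\sigma\cdot(\chi_{ik}-\mathbf e_{i0})=k+2$, we have
$$\sigma\cdot z=\|y\|^2=C_n,\qquad z^THz=MC_n^2 .$$
Lemma C.1 applies when $\eta MC_n>2$. Form $Q_T$ as in (C2) with $\hat f=f^1$, and apply (C1) to $Q_T$. ■

*Proof of Theorem 5.4(b):* The quadratic form in (4) has a matrix with positive entries, so it has a positive maximizer $g$. Take $y_{ik}=g_1+\dots+g_k$. Then $\|y\|^2=\Lambda_n$.

For $1\le j\le n-1$, the flow of $z$ into node $j$ is $Y_j=\sum_{i>k\ge j}y_{ik}$. We have $\sum_jg_jY_j=\Lambda_n$, so $\sum_jY_j^2\ge\Lambda_n^2$.

For link-level costs, take $H=MI$. Since $z_{j,j-1}\ge Y_j$, we get $z^THz\ge M\Lambda_n^2$.

For node-level costs, let $\tau_j(f)$ be the sum of the flows on the links incident to $j$. Let $H$ be the Hessian of $\frac M4\sum_{j=1}^n\tau_j(f)^2$, whose largest entry is $M$. Since $z$ conserves flow, $\tau_j(z)=2Y_j$ for $j<n$. Thus $z^THz\ge2M\Lambda_n^2$.

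In both cases Lemma C.1 applies when $\eta M\nu\Lambda_n>2$. Finish with (C2), taking $\hat f=f^1$. ■

*Proof of Theorem 5.4(c):* After reversing the indices, the matrix of (4) has entries $\binom{\min(a,b)+1}{2}$. Divide them by $n^2$ and regard them as a step kernel on a grid of mesh $1/n$. These kernels converge in $L^2([0,1]^2)$ to $\frac12\min(s,s')^2$. Hence $\Lambda_n/n^3$ tends to the largest eigenvalue $1/\lambda$ of that kernel.

Let $g$ be a corresponding eigenfunction, positive on $(0,1]$, and put $G(s)=\int_s^1g$. Differentiating the eigenvalue equation gives
$$G''=-\lambda sG,\qquad G'(0)=0,\qquad G(1)=0 .$$
Thus $G$ is a multiple of $\sqrt s\,J_{-1/3}(\frac23\sqrt\lambda\,s^{3/2})$. Since $G>0$ on $[0,1)$, we obtain $\frac23\sqrt\lambda=j_*$. This is the eigenvalue in Greenhill's problem of a column buckling under its own weight [9]. ■

## Appendix D: The Original Rule on a Network with Cycles

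*Proof of Theorem 5.2(b):* Let $p=\lfloor n/2\rfloor$. Take nodes $u_1,\dots,u_p$ and $v_1,\dots,v_p$, with $u_0=v_0=\odot$. If $n$ is odd, add a node with no input and one link to the sink, with linear cost of slope $1$.

For $1\le j,k\le p$, there are *chain links* $(u_j,u_{j-1})$ and $(v_k,v_{k-1})$, and *spare links* $(v_k,u_p)$. There are also the following *side links*, with associated numbers $g_e$ and $y_e$.

| Side link $e$ | $g_e$ | $y_e$ |
|---|---|---|
| $(u_j,u_l)$, $0\le l\le j-2$ | $j-l$ | $g_e$ |
| $(v_k,v_l)$, $0\le l\le k-2$ | $p+l$ | $g_e$ |
| $(u_j,v_k)$, $1\le j,k\le p$ | $j+k$ | $g_e+(k-j)_++1$ |

Summing over the side links, define
$$\tilde C_n=\sum_e\left[g_e^2-(y_e-g_e)^2\right]=\left(\tfrac1{12}+\tfrac{11}{12}+\tfrac76-\tfrac1{12}\right)p^4+O(p^3)=\tfrac{25}{192}n^4+O(n^3).$$
Assume $\eta M\tilde C_n>2$, and fix $0<\varepsilon<\min(1/p,2/M)$.

*The initial flow.* Give every $u_j$ and $v_k$ a large input $R$. Put $f^0_e=(1-\varepsilon)\eta y_e$ on the side links and $f^0_e=0$ on the spare links. Conservation determines the chain flows, which are at least $R-O(1)$. The resulting routing is loop-free.

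*The cost.* Put $y_e=0$ on chain links and $y_e=-\varepsilon$ on spare links. Set
$$\bar\mu(u_j)=\varepsilon j,\qquad\bar\mu(v_k)=(2+\varepsilon)k,\qquad c_{ik}=\bar\mu(i)-\bar\mu(k)+y_{ik}.$$
Every $c_e$ is positive. For the links $(u_j,v_k)$, this follows from $y_e\ge2k+1$ and $\varepsilon p<1$.

Let $\sigma$ equal $1$ on the $u$-chain, $-1$ on the $v$-chain, and $0$ elsewhere. Define
$$\omega_0(s)=\max_{0\le w\le2}\Big(ws-\frac{w^2}{2M}\Big),\qquad\omega(s)=\frac1\varepsilon\int_0^\varepsilon\omega_0(s-\tau)\,d\tau .$$
The function $\omega$ is $C^2$, vanishes for $s\le0$, and satisfies
$$0\le\omega'\le2,\qquad0\le\omega''\le M,\qquad\omega(s)\ge2s-2/M-\varepsilon .$$
Take $Q(f)=c\cdot f+\omega(\sigma\cdot(f-f^0))$. It is convex and has bounded level sets in the orthant. Its gradient is positive everywhere, because $c_e=2+\varepsilon$ on the $v$-chain. Its second derivatives are at most $M$. The value $M$ is attained in the initial level set, by reducing one $v$-chain coordinate of $f^0$ by $\varepsilon$.

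*The iteration.* As $R\to\infty$, the routing tends to the chain routing. Hence $\mu\to\bar\mu$ and $\delta_{ik}-\mu_i\to y_{ik}$. For large $R$, no chain link is improper, and every side link satisfies $f^0_{ik}<\eta(\delta_{ik}-\mu_i)$. The original rule therefore tags nothing.

Each $u_j$ selects its chain link, each $v_k$ selects its spare link, and all side links are emptied. The fractions change by $O(1/R)$, so $t_i'/t_i\to1$ at these nodes. Thus $d_e=-f_e^0$ on the side links, and
$$d_{v_ku_p}\to\eta\varepsilon+\sum_{l\le k-2}f^0_{v_kv_l}.$$
Apply (A1), first with $U=-\bar\mu$, and then with $U(u_j)=-j$ and $U(v_k)=k$. In each case the chain terms cancel, and we obtain
$$\lim_{R\to\infty}c\cdot d=-\eta\sum_{\text{side}}y_e^2+O(\varepsilon),\qquad
\lim_{R\to\infty}\sigma\cdot d=\eta\sum_{\text{side}}g_ey_e+O(\varepsilon).$$
The implied constants depend only on $n$ and $\eta$. The lower bound on $\omega$ now gives
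$$\liminf_{R\to\infty}\left[Q(f^1)-Q(f^0)\right]\ge\eta\tilde C_n-2/M-O(\varepsilon).$$
This is positive for small $\varepsilon$. Choose $R$ large and apply (C1). ■

## Appendix E: Periodic Orbits

*Proof of Theorem 5.5:* The network has $r$ sources, $2r$ relays numbered $0,\dots,2r-1$, and a chain of $r$ nodes whose $r$ links lead to the sink. Every source is linked to every relay. Each even relay has one link, to the start of the chain. Each odd relay has one link, to the sink. The remaining $n-4r\ge1$ nodes are idle, and each has one link to the sink. Only the sources have inputs.

Choose $0<h\le M$ with $\eta h<1$. Define $\xi_0=1$ and, for $1\le j<2r$,
$$\xi_j-\xi_{j-1}=\eta h(\xi_j-\xi_0)+\mathbf 1[j\text{ odd}]. \tag{E1}$$
This determines a strictly increasing sequence, and $s=\sum_j(-1)^j\xi_j\le-r$. Each source has input $R=\sum_j\xi_j$ and initially sends $\xi_j$ to relay $j$.

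Let $\beta=3$ for the general example and $\beta=2$ for the link-level example. The assumption $\eta M\ge2/r^{\beta+1}$ gives
$$\zeta:=\frac{2}{\eta r^\beta|s|}\le M .$$
Take
$$Q(f)=\frac h2\sum_{\text{source links}}f_e^2+\frac M2\sum_{\text{idle links}}f_e^2+\frac\zeta2\,\Phi(f),$$
where
$$\Phi(f)=\begin{cases}\big(\sum_{\text{chain}}(f_e-rR/2)\big)^2,&\beta=3,\\[2pt] \sum_{\text{chain}}(f_e-rR/2)^2,&\beta=2.\end{cases}$$
The largest second derivative of $Q$ is $M$.

Each chain link carries $r(R+s)/2$. Up to a term independent of $j$, the marginal cost from a source through relay $j$ is therefore
$$\delta_j=h\xi_j+(-1)^j\zeta r^\beta s/4. \tag{E2}$$
By (E1) and the choice of $\zeta$,
$$\eta(\delta_j-\delta_0)=\xi_j-\xi_{j-1}\in(0,\xi_j),\qquad j\ge1 .$$
All links are used, so the sets $B_i$ are empty, and relay $0$ is the unique best choice. After one iteration, each source sends $\xi_{j-1}$ to relay $j\ge1$ and $\xi_{2r-1}$ to relay $0$. The vector of flows has been shifted cyclically.

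A cyclic shift changes $s$ to $-s$, so it also shifts the vector (E2) cyclically. Every later iteration is therefore another shift, and the orbit has period $2r$.

The value of $Q$ is constant on this orbit. Splitting each input equally among the relays makes $\Phi$ vanish and strictly reduces the first term of $Q$, so the constant value is not optimal. Applying (C2) with $\hat f=f^0$ makes the instance admissible and preserves both the orbit and this comparison. ■
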